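# How Much Does a Tree Order on the Means Say About the Variance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a control and $s$ treatments with normal responses, a common variance, and tree order restricted means. We ask how close a lower confidence limit for the variance, valid under the whole restriction, can come to the variance when the treatments have no effect. As $s\to\infty$ we find the optimal limit law, with sharp constants, outside some boundary cases. The order recovers an explicit fraction of the $s$ degrees of freedom spent on the means. For unreplicated treatments and a small control sample of size $n_0$, it improves the error from order $n_0^{-1/2}$ to $n_0^{-1}$ or better. The constant is then governed by zeros of Hermite polynomials and jumps at $n_0=s^{1/5},s^{1/7},\ldots$. No multiple of the maximum likelihood estimator attains these faster rates.

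## 1. Introduction

### 1.1 Background and Motivation

When many treatments are screened against one control, it is often known that none of them lowers the mean response. The means then obey the tree order $\mu_0\le\mu_i$, $1\le i\le s$. For large $s$ the restricted maximum likelihood estimator (MLE) of $\mu_0$ can be badly biased [8], unless the control sample grows quickly enough [3].

Bandyopadhyay and Chaudhuri [1] studied the restricted MLE of the common variance $\sigma^2$. They showed that it can be inconsistent, as in the example of Neyman and Scott [10]. In their simulations its mean squared error exceeded that of the pooled estimator, which ignores the order. This suggests a question that seems not to have been asked: *does the tree order carry any information about $\sigma^2$, and if so, how much?*

Spread among the treatment averages may be due to noise or to real effects. To bound $\sigma^2$ from below one must rule out the second explanation. Without a restriction this is impossible, because normally distributed effects imitate noise exactly. Under the tree order the effects are bounded below. If centred effects $t\ge-a$, with $a>0$, have variance $m$, then $E(t+a)(t-m/a)^2\ge0$ gives
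$$m^2\le a^2m+a\,Et^3 .$$
So real effects must appear either as a gap between treatments and control or as skewness. We determine exactly how much this observation and its refinements are worth.

Earlier work on the variance under ordered means includes finite-sample dominance results for two populations [14]. The closest asymptotic result is due to Kotekal [7]. He shows that with $s$ unreplicated means bounded on both sides, the minimax error for $\sigma^2$ has order $\log\log s/\log s$. That order reappears at one end of our Theorem 3, although our limits must be valid for unbounded means. Carpentier et al. [2] exploit one-sided effects, through the empirical Laplace transform, in a model with no control sample and with some effects assumed to vanish. Wang, Chai and Gao [16] use moment inequalities to build confidence intervals for a null mean. Our use of Gauss quadrature for normal mixtures follows Wu and Yang [17]. None of these papers determines what a control sample and an order restriction contribute to inference on $\sigma^2$.

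### 1.2 Lower Confidence Limits for $\sigma^2$

We observe independent $X_{ij}$, $0\le i\le s$, $1\le j\le n_i$, with means $\mu_i$ and variance $\sigma^2$. Write
$$N=\sum_i n_i,\qquad \nu=N-s-1,\qquad \gamma=n_0/N,\qquad W=\sum_{i,j}(X_{ij}-\bar X_i)^2 .$$
The pooled estimator is $\mathfrak s^2=W/\nu$. Let $\mathcal C$ be the tree order cone. Its *spine* is the line $\mu_0=\mu_1=\dots=\mu_s$. Fix $\alpha\in(0,1/2)$, let $z_\alpha=\Phi^{-1}(1-\alpha)$, and let $Z$ be standard normal.

A sequence of statistics $L=L_s$ is an *honest lower limit* if
$$\limsup_{s\to\infty}\ \sup_{\mu\in\mathcal C,\ \sigma>0}P_{\mu,\sigma}(L>\sigma^2)\le\alpha .$$
Its *shortfall* is $S(L)=1-L/\sigma^2$. In the spirit of Pratt [11], we require validity everywhere and optimise at a distinguished set, here the spine. This is the case of no treatment effects, and the one simulated in [1].

We say that **the optimal shortfall is $\xi/c_s$** if the following hold on the spine.

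- Every honest $L$ satisfies $\limsup P(c_sS(L)<h)\le P(\xi<h)$ for all $h>0$.
- Some honest $L$ satisfies $c_sS(L)\to\xi$ in distribution.

The classical limit $L_0$ is $W$ divided by the upper $\alpha$ point of $\chi^2_\nu$. As $\nu\to\infty$ its shortfall is asymptotically $(Z+z_\alpha)\sqrt{2/\nu}$. For unrestricted means it is optimal, by the argument of Lehmann and Stein [9]. Indeed, if $\sigma^2=1-\delta$ and the $\mu_i$ are independent $N(0,\delta/n_i)$, the sample means have the same law as under $\mu=0$, $\sigma^2=1$. Any improvement on $L_0$ is therefore due to the order.

Upper limits need no restriction. The sum of squares about the grand mean gives one that is valid for every $\mu$ and has $N-1$ degrees of freedom on the spine.

### 1.3 Main Results

The following assumptions are in force throughout.

- **A1:** $\mu\in\mathcal C$. No upper bound on the means is assumed.
- **A2:** The populations are normal.
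- **A3:** $n_1=\dots=n_s=n$. Both $n$ and $n_0$ may depend on $s$.

For $0<\gamma\le1$ put
$$R(y)=e^y-1-y-\frac{y^2}2,\qquad \omega(\gamma)=\min_{y>0}\frac{2\{\gamma y+R(y)\}}{y^2},\qquad \kappa(\gamma)=\frac{\omega(\gamma)}{1+\omega(\gamma)}. \tag{1}$$

Our first result covers all replicated designs, and unreplicated designs whose control sample is not too small.

**Theorem 1.** *Suppose that $n\ge2$, or that $n=1$ and $n_0^3/s\to\infty$. Then the optimal shortfall is*
$$(Z+z_\alpha)\sqrt{2/\nu_*},\qquad\text{where }\ \nu_*=\nu+s\,\kappa(\gamma).$$

Thus, to first order, the tree order is worth $s\kappa(\gamma)$ further degrees of freedom. As $\gamma\to0$ we have $\kappa(\gamma)\sim\sqrt{8\gamma/3}$. In the balanced design $n_0=n\ge2$, the order therefore gives no first-order gain, whatever method is used. For fixed $n$ it does give a gain when $n_0$ is proportional to $s$, a design that the theorems of [1] do not cover. For $n=1$ and $s^{1/3}\ll n_0\ll s$ we get $\nu_*\sim\sqrt{8n_0s/3}$, far more than $\nu=n_0-1$.

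Below $n_0=s^{1/3}$ the answer changes form. Let $H_k$ be the monic Hermite polynomial of degree $k$ for $N(0,1)$, and let $x_k$ be its largest zero.

**Theorem 2.** *Let $n=1$ and fix $k\ge2$. If $s/n_0^{2k-1}\to\infty$ and $s/n_0^{2k+1}\to0$, then the optimal shortfall is*
$$\frac{(Z+z_\alpha)_+^2}{x_k^2\,n_0}.$$

The next theorem treats still smaller control samples.

**Theorem 3.** *If $n=1$ and $\log n_0/\log s\to0$, then the optimal shortfall is*
$$(Z+z_\alpha)_+^2\ \frac{\log(n_0\log s)}{2n_0\log s}.$$

This includes $n_0=1$. In that case nothing is replicated and $\nu=0$, yet an honest lower limit converges to $\sigma^2$ on the spine.

### 1.4 Comparison with the MLE and the Pooled Estimator

Let $\hat\sigma^2=N^{-1}\min_{\mu\in\mathcal C}\sum_{i,j}(X_{ij}-\mu_i)^2$ be the restricted MLE.

**Theorem 4.** *Let $n=1$.*

1. *On the spine, for all $c>0$ and $0<\eta\le1/2$,*
$$P\big(|c\hat\sigma^2/\sigma^2-1|\le\eta\big)\le\eta\sqrt{1+n_0(1+2\log s)} .$$
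2. *If $n_0\to\infty$ and $n_0/s\to0$, there is an estimator $\check\sigma^2$ such that*
$$\inf_{\mu\in\mathcal C,\ \sigma>0}P\big(|\check\sigma^2-\sigma^2|\le|\mathfrak s^2-\sigma^2|\big)\to1,$$
*and $\sqrt{n_0}\,(\check\sigma^2/\sigma^2-1)\to0$ in probability on the spine.*

By the first part, no deterministic multiple of the MLE attains the rates of Theorems 1–3 when $n=1$ and $n_0=o(s/\log^2s)$. By the second, $\mathfrak s^2$ can be improved in rate on the spine, with vanishing probability of doing worse at any point of the cone.

### 1.5 Outline

Section 2 gives numerical values and lists what remains open. Section 3 proves the theorems, using four lemmas that are proved in Section 4.

## 2. Numerical Values and Some Unresolved Cases

Evaluating (1) gives the following limiting gains for fixed $\gamma$.

| $\gamma$ | 0.01 | 0.10 | 0.15 | 0.50 |
|---|---|---|---|---|
| $\kappa(\gamma)$ | 0.144 | 0.361 | 0.413 | 0.581 |
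| $\nu_*/\nu$ for $n=1$ | 15.3 | 4.25 | 3.34 | 1.58 |
| $\nu_*/\nu$ for $n=2$ | 1.14 | 1.30 | 1.31 | 1.19 |

For $n=1$ and $n_0\sim s^\theta$, the first few regimes are these.

| Range of $\theta$ | Optimal shortfall |
|---|---|
| $(1/3,1)$ | $(Z+z_\alpha)\{3/(2n_0s)\}^{1/4}$ |
| $(1/5,1/3)$ | $(Z+z_\alpha)_+^2/n_0$ |
| $(1/7,1/5)$ | $(Z+z_\alpha)_+^2/(3n_0)$ |
| $(1/9,1/7)$ | $(Z+z_\alpha)_+^2/\{(3+\sqrt6)n_0\}$ |

Up to subsequences, the only designs not covered by Theorems 1–3 have $n=1$ and $s\asymp n_0^{2k+1}$ for some $k\ge1$. There we do not find the exact law. For $k\ge2$, the two halves of the proof of Theorem 2 give the order $1/n_0$, with a constant between $x_{k+1}^{-2}$ and $x_k^{-2}$. For $k=1$, the same bound and Proposition 1 give this order up to a factor growing arbitrarily slowly.

We claim optimality only on the spine. The limits constructed below show that the bounds are sharp, and are not tuned for finite samples. They are set to zero when the data look unlike data from the spine. A remark in Section 3.1 shows how to revert to $L_0$ when treatment effects are evident.

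## 3. Proofs of the Main Results

Put $t_i=\sqrt n\,\mu_i$, $Y_i=\sqrt n\,\bar X_i$ and $w=n_0/n=s\gamma/(1-\gamma)$. Then
$$Y_0=t_0+\sigma Z_0/\sqrt w,\qquad Y_i=t_i+\sigma Z_i\quad(1\le i\le s),$$
where the $Z_i$ are independent standard normals, independent of $W$. Angle brackets denote averages over $1\le i\le s$. Define
$$\bar Y=\langle Y\rangle,\qquad V=\langle(Y-\bar Y)^2\rangle,\qquad U_i=\frac{Y_i-\bar Y}{\sqrt V},\qquad A=\frac{\bar Y-Y_0}{\sqrt V},$$
$$T(z)=\langle e^{zU-z^2/2}\rangle-1=\sum_{j\ge1}T_j\frac{z^j}{j!},\qquad \mathcal D=\{\langle e^{U^2/4}\rangle\le2\}.$$
Here $T_j=\langle H_j(U)\rangle$ and $T_1=T_2=0$. The letter $C$ denotes constants not depending on $s$.

To prove honesty it suffices to consider an arbitrary sequence of parameters, and we may pass to subsequences. Our limits are location invariant and scale equivariant, so we may assume
$$\langle t\rangle=0,\qquad \sigma^2+m=1,\qquad\text{where } m=\langle t^2\rangle. \tag{2}$$
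Then $a=-t_0\ge0$ and all $t_i\ge-a$. Each new limit vanishes outside an event $\mathcal E\subset\mathcal D$, so we may also assume $\liminf P(\mathcal E)>0$. Lemma 1 then gives
$$\langle e^{t^2/8}\rangle=O(1). \tag{3}$$

For the bounds on arbitrary honest limits, an affine change of the data lets us take the point of the spine to be $\mu=0$, $\sigma=1$.

### 3.1 Proof of Theorem 1

The function minimised in (1) is strictly convex. Its minimiser $q$ solves
$$\gamma=\sum_{j\ge3}(j-2)\frac{q^{j-1}}{j!}=\frac{q^2}6+\cdots .$$
Hence $b=\sqrt q<2$. As $\gamma\to0$ we have $q\sim\sqrt{6\gamma}$ and $\omega\sim\sqrt{8\gamma/3}$. With $\beta=2/(\omega q)$ it follows that, uniformly in $\gamma$,
$$\omega\asymp\kappa\asymp b^2,\qquad \gamma\asymp b^4\asymp1/\beta .$$
Taking $y=bt$ and then $y=q$ in (1) gives
$$t^2\le\beta\{\gamma bt+R(bt)\}\quad(t\ge0),\qquad \gamma q+R(q)=\omega q^2/2. \tag{4}$$

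Put $\varepsilon=s^{-1/6}/b$ and $r=\varepsilon s^{-1/3}=s^{-1/2}/b\asymp(s\kappa)^{-1/2}$. In Steps 1–4 we assume $s\gamma^{3/2}\to\infty$. This is equivalent to $\varepsilon\to0$, and it implies $\nu\to\infty$.

**Step 1: the limit.** Define
$$\hat\delta_1=\beta\{\gamma bA+T(b)\},\qquad \mathcal E_1=\mathcal D\cap\{|bA|\le s^{-1/3},\ |T(b)|\le\gamma s^{-1/3}\},$$
$$L_1=\frac{W+s\kappa V(1-\hat\delta_1)}{\nu_*}\Big(1-z_\alpha\sqrt{2/\nu_*}\Big)\mathbf 1_{\mathcal E_1}.$$

**Step 2: bounding the variance of the effects.** Assume (2), (3) and $\liminf P(\mathcal E_1)>0$. We have
$$\sqrt V A=a+\sigma B,\qquad B=\langle Z\rangle-Z_0/\sqrt w\sim N\big(0,1/(s\gamma)\big).$$
Since $bB=O_P(r)$, the definition of $\mathcal E_1$ forces $ba=O(s^{-1/3})$. Thus $a=O(\varepsilon^2b)$ and $a^2=O(\varepsilon r)$. Also $\langle|t|\rangle\le2a$, so (3) gives
$$m\le\{\langle|t|\rangle\langle|t|^3\rangle\}^{1/2}\to0 .$$

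Let $\Psi(z)=e^{-mz^2/2}\langle e^{zt}\rangle-1$. As $b^3s^{-1/2}\asymp\gamma r$, Lemma 2(b) yields
$$T(b)=\Psi(b)+\langle g_b(Z)\rangle+o_P(\gamma r),\qquad g_z(x)=\sum_{j\ge3}H_j(x)\frac{z^j}{j!}. \tag{5}$$
The variable $g_b(Z)$ has mean zero and variance $R(q)\asymp b^6$, so $\langle g_b(Z)\rangle=O_P(\gamma r)$. The definition of $\mathcal E_1$ now forces $\Psi(b)=O(\gamma s^{-1/3})$. Therefore
$$\delta_1:=\beta\{\gamma ba+\Psi(b)\}=O(s^{-1/3}).$$

Because $R(y)\ge y^3/6$, the inequality in (4) extends to all $t\ge-a$ if we add $a^2+\beta\{\gamma ba+(ba)^3/6\}$ to its right side. Averaging over $i$, and using $\beta(ba)^3=O(a^2)$, we get
$$m\le\beta\{\gamma ba+\langle R(bt)\rangle\}+o(r).$$
Moreover,
$$\langle R(bt)\rangle=e^{mq/2}\{1+\Psi(b)\}-1-mq/2=\Psi(b)+O(\gamma ms^{-1/3}+\gamma m^2).$$
Thus $m\le\delta_1+O(ms^{-1/3}+m^2)+o(r)$. Since $m\to0$, this first gives $m=O(s^{-1/3})$. Since $s^{-2/3}=o(r)$, it then gives
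$$m\le\delta_1+o(r). \tag{6}$$

**Step 3: honesty and the limit law.** By (5),
$$\hat\delta_1=\delta_1+\beta\{\gamma bB+\langle g_b(Z)\rangle\}+o_P(r).$$
By Lemma 2(b), $V=1+\langle Z^2-1\rangle+o_P(s^{-1/2})$. With (2) and (6) we obtain
$$V(1-\hat\delta_1)\le\sigma^2+\Xi+o_P(r),\qquad \Xi=\langle Z^2-1\rangle-\beta\{\gamma bB+\langle g_b(Z)\rangle\}. \tag{7}$$
Orthogonality of the Hermite polynomials and (4) give
$$\operatorname{Var}\Xi=\frac{2+\beta^2\{\gamma q+R(q)\}}s=\frac{2+2/\omega}s=\frac2{s\kappa}.$$
Schwarz's lemma on $|z|\le2$ shows that $|g_b(x)|\le Cb^3e^{2|x|}$. So $\Xi/r$ satisfies Lyapunov's condition. As $W$ is independent of $\Xi$,
$$\mathcal N=\frac{W/\sigma^2-\nu+s\kappa\Xi}{\sqrt{2\nu_*}}\to N(0,1)\quad\text{in distribution}.$$
From (7) and $\sigma\to1$ we get
$$\sqrt{\nu_*/2}\ S(L_1)\ge z_\alpha-\mathcal N+o_P(1). \tag{8}$$
This proves honesty.

On the spine $a=m=\Psi(b)=0$. The estimates $bA=O_P(r)$ and $T(b)=O_P(\gamma r)$, with Lemma 1, show that $P(\mathcal E_1)\to1$. Equality holds in (7) and (8), which gives the stated law.

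**Step 4: no honest limit does better.** Fix $h>0$. Put $\delta=h\sqrt{2/\nu_*}=O(r)$ and $v=(1-\kappa)\delta$. Choose $p<1/2$ with $p(1-p)b^2=v$, so that $p=O(\varepsilon^3)\to0$. Let $G$ have mass $1-p$ at $t_0=-(1-\gamma)pb$ and mass $p$ at $t_0+b$. It has mean $\gamma pb$ and variance $v$.

The function $F$ of Lemma 4 is given by
$$1+F(z)=e^{\gamma pbz-\kappa\delta z^2/2}\,e^{-vz^2/2}\Big\{1+\frac{vz^2}2+(1-p)R(-pbz)+pR\big((1-p)bz\big)\Big\}.$$
The quantities $\gamma pb$, $\kappa\delta$ and $pb^3$ are $O(s^{-1/2})$, while $v^2$ and $p^2b^3$ are $o(s^{-1/2})$. Using $|R(y)|\le|y|^3e^{|y|}$ and $|R'(y)|\le|y|^2e^{|y|}$, we find, uniformly in $z\in\mathbb C$,
$$F(z)=\gamma pbz-\kappa\delta z^2/2+pR(bz)+o(s^{-1/2})\,e^{|z|^2/4}.$$
Also $wt_0^2=s\gamma(1-\gamma)p^2q$. Hence
$$s\|F\|^2+wt_0^2=sp^2\{\gamma q+R(q)\}+\frac{s\kappa^2\delta^2}2+o(1)=\frac{s\kappa\delta^2}2+o(1).$$
The last step uses (4), $pq\sim(1-\kappa)\delta$ and $\omega(1-\kappa)=\kappa$. Adding $\nu\delta^2/2$ gives $h^2+o(1)$. By Lemma 4, every honest $L$ satisfies
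$$\limsup P(S(L)<\delta)\le\Phi(h-z_\alpha),$$
as required.

**Step 5: the remaining designs.** Under the hypotheses of the theorem, $s\gamma^{3/2}\to\infty$ except possibly along those $s$ for which $n\ge2$ and $\gamma<s^{-1/2}$. For these, $\nu\ge s$ and $\nu_*\sim\nu$, so $L_0$ attains the stated law.

For the bound, repeat Step 4 with the same $\delta$, building $G$ and $t_0$ from $\gamma'=s^{-1/2}$ instead of $\gamma$. We have $w\le s\gamma'/(1-\gamma')$ and $\nu+s\kappa(\gamma')\sim\nu_*$. So the total in Lemma 4 is again at most $h^2+o(1)$. $\square$

*Remark.* Fix $\eta>0$, and replace $L_1$ by $L_0$ whenever $V>(1+\eta)\mathfrak s^2$. If $m\to0$, the replacement has vanishing probability. If $m$ stays away from zero, Step 2 shows that $P(\mathcal E_1)\to0$. The modified limit is therefore still honest and optimal.

### 3.2 Proof of Theorem 2

We first construct a limit that also serves for Theorem 3. Let $n=1$. Choose an integer $k\ge2$ and $d\in(0,1]$, both possibly depending on $s$. Put $\Gamma=sd^{2k-1}$ and $x_k'=(1-\Gamma^{-1/8})x_k$, and define
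$$\hat\delta_2=\max\Big\{d,\ \frac{(A+z_\alpha/\sqrt{n_0})_+^2}{x_k'^{\,2}}\Big\},\qquad \mathcal E_2=\mathcal D\cap\Big\{\sum_{j=1}^{2k-1}\frac{T_j^2}{j!}\le\frac{\sqrt\Gamma}s\Big\},$$
$$L_2=V(1-\hat\delta_2)\mathbf 1_{\mathcal E_2}.$$

**Proposition 1.** *If $\Gamma^{1/k}\to\infty$, then $L_2$ is honest, and on the spine*
$$S(L_2)=\hat\delta_2\{1+o_P(1)\}+O_P(s^{-1/2}).$$

*Proof.* Assume (2) and (3), and use the notation $\tau,u_i,\tilde T_j$ of Lemma 2(a). Since $e^{Ck}=o(\sqrt\Gamma)$, with probability tending to one
$$\sum_{j=1}^{2k-1}(T_j-\tilde T_j)^2/j!\le\sqrt\Gamma/s .$$
Suppose that this holds and that $L_2>\sigma^2$. Then $\mathcal E_2$ occurs, and $\tau=1-\sigma^2/V>\hat\delta_2\ge d$.

Let $G$ be the empirical law of the $u_i/\sqrt\tau$. By the tree order it is supported in $[-y,\infty)$, where $y=(\bar Y-t_0)/\sqrt{V\tau}$. Also $\int H_j\,dG=\tau^{-j/2}\tilde T_j$, so
$$\sum_{j=1}^{2k-1}\frac{(\int H_j\,dG)^2}{j!}\le d^{-(2k-1)}\,\frac{4\sqrt\Gamma}s=\frac4{\sqrt\Gamma}.$$
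For large $s$ we have $4\cdot5^k\Gamma^{-1/4}\le\Gamma^{-1/8}$, and Lemma 3(a) gives $y\ge x_k'$. Therefore
$$\frac{\bar Y-t_0}{\sqrt V}\ge x_k'\sqrt\tau>A+\frac{z_\alpha}{\sqrt{n_0}} .$$
This says that $\sigma Z_0>z_\alpha\sqrt V$. As $V>\sigma^2$, it implies $Z_0>z_\alpha$, an event of probability $\alpha$. So $L_2$ is honest.

On the spine, Lemmas 1 and 2(a) give $P(\mathcal E_2)\to1$. On that event $S(L_2)=V\hat\delta_2+1-V$. $\square$

Now fix $k$ and take $d=(n_0s^{1/(2k-1)})^{-1/2}$. The condition $s/n_0^{2k-1}\to\infty$ gives $\Gamma\to\infty$, $n_0d\to0$ and $n_0=o(\sqrt s)$. On the spine $\sqrt{n_0}A\to Z$ in distribution. By Proposition 1, $L_2$ attains the law in Theorem 2.

For the bound, fix $h,\eta>0$ and put $\delta=h/n_0$. Take the first law in Lemma 3(b), scaled by $\sqrt\delta$, and let $t_0=-(x_k+\eta)\sqrt\delta$. By (10) and the condition $s/n_0^{2k+1}\to0$,
$$s\|F\|^2=O(s\delta^{2k+1})\to0 .$$
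Also $\nu\delta^2\to0$ and $wt_0^2=h(x_k+\eta)^2$. Apply Lemma 4 and let $\eta\downarrow0$. Every honest $L$ satisfies
$$\limsup P(n_0S(L)<h)\le\Phi(x_k\sqrt h-z_\alpha)=P\big((Z+z_\alpha)_+^2/x_k^2<h\big).\qquad\square$$

### 3.3 Proof of Theorem 3

Put $\Lambda=\log(n_0\log s)$, $K=\log s/(2\Lambda)$ and $c_s=4Kn_0=2e^\Lambda/\Lambda$. Both $\Lambda$ and $K$ tend to infinity, and $c_s=s^{o(1)}$.

In Proposition 1 take $k=\lfloor K\rfloor$ and $d=2\sqrt\Lambda\,e^{-\Lambda}$. Then $\Gamma\ge sd^{2K}=(4\Lambda)^K$, so $\Gamma^{1/k}\to\infty$. Also $c_sd\to0$, and $x_k^2\sim4k$ by [13, §6.32]. Hence $c_sS(L_2)\to(Z+z_\alpha)_+^2$ in distribution on the spine.

For the bound, fix $h,\eta>0$, and put $\delta=h/c_s$ and $k=\lceil(1+\eta)K\rceil$. Take the second law in Lemma 3(b), scaled by $\sqrt\delta$, and let $t_0=-2\sqrt{k\delta}$. Since $\log(1/\delta)\sim\Lambda$ and $s=e^{2K\Lambda}$, inequality (10) gives
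$$s\|F\|^2\le s\sum_{j>2k}(e^4\delta)^j\to0 .$$
Also $\nu\delta^2\to0$ and $wt_0^2\to(1+\eta)h$. Apply Lemma 4 and let $\eta\downarrow0$ to get $\limsup P(c_sS(L)<h)\le\Phi(\sqrt h-z_\alpha)$. $\square$

### 3.4 Proof of Theorem 4

(1) Take $\mu=0$ and $\sigma=1$. The squared distance of a standard normal vector from a polyhedral convex cone is distributed as $\chi^2_D$ for a random integer $D\ge0$ [12, Ch. 3]. This applies to $N\hat\sigma^2$. Put $u=\sqrt{2\log s}$. The feasible fit $\mu_0=-u$, $\mu_i=\max(X_{i1},-u)$ shows that
$$ED=E(N\hat\sigma^2)\le n_0(1+u^2)+sE(Z-u)_+^2\le n_0(1+2\log s)+1 .$$
For $j\ge1$, Stirling's inequality bounds the density of $\log\chi^2_j$ by $\sqrt{j/(4\pi)}$. The event in question confines $\log(N\hat\sigma^2)$ to an interval of length at most $3\eta$. Its probability is thus at most $\eta E\sqrt D\le\eta\sqrt{ED}$.

(2) Use $L_1$ when $n_0\ge\sqrt s$. Otherwise use $L_2$ with $k=2$ and $d=s^{-3/10}$. For each $\alpha$ this gives an honest limit whose shortfall on the spine is $o_P(n_0^{-1/2})$. Dividing $sV$ by the lower $\alpha$ point of $\chi^2_{s-1}$ gives an upper limit that is valid for all $\mu$. On the spine its relative error is $O_P(s^{-1/2})=o_P(n_0^{-1/2})$.

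By a diagonal argument we may let $\alpha\to0$ so slowly that both errors remain $o_P(n_0^{-1/2})$, while the coverage of the interval tends to one uniformly. Let $\check\sigma^2$ be the point of this interval nearest to $\mathfrak s^2$, or $\mathfrak s^2$ itself if the interval is empty. Projection onto an interval containing $\sigma^2$ cannot increase the distance from $\sigma^2$. $\square$

## 4. Technical Results on Hermite Moments and Normal Mixtures

The first lemma explains why no bound on the means is needed.

**Lemma 1.** *Under (2), $\bar Y$ and $V-1$ are $O_P(s^{-1/2})$. On the spine $P(\mathcal D)\to1$. If $\liminf P(\mathcal D)>0$, then (3) holds.*

*Proof.* The first claim follows from
$$\bar Y=\sigma\langle Z\rangle,\qquad V=1+2\sigma\langle tZ\rangle+\sigma^2\langle Z^2-1\rangle-\bar Y^2. \tag{9}$$
On the spine, $U_i^2\le1.2Z_i^2+o_P(1)$ uniformly in $i$. Since $Ee^{0.3Z^2}=\sqrt{2.5}<2$, the law of large numbers gives the second claim.

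For the third, fix $M>0$. By Markov's inequality, with probability at least $1-2P(|Z|>M)$ the indices with $|Z_i|\le M$ carry at least half of $\sum_ie^{t_i^2/8}$. If $V\le4/3$ and $|\bar Y|\le1$, these indices satisfy $t_i^2\le2U_i^2+3(M+1)^2$. For large $M$, all these events occur together with $\mathcal D$ with positive probability for all large $s$. Hence $\langle e^{t^2/8}\rangle\le4e^{3(M+1)^2/8}$. $\square$

The next lemma compares the Hermite moments of the data with those of the effects.

**Lemma 2.** *Assume (2) and (3).*

*(a) Put $\tau=1-\sigma^2/V$ and $u_i=(t_i-\bar Y)/\sqrt V$, and let*
$$\tilde T(z)=\langle e^{zu-\tau z^2/2}\rangle-1=\sum_{j\ge1}\tilde T_j\frac{z^j}{j!}.$$
*For any $k=k_s\ge1$ we have $\sum_{j<2k}(T_j-\tilde T_j)^2/j!=O_P(e^{Ck}/s)$. On the spine the same bound holds for $\sum_{j<2k}T_j^2/j!$.*

*(b) If also $m\to0$, then $V=1+\langle Z^2-1\rangle+o_P(s^{-1/2})$. With $\Psi$ and $g_z$ as in Section 3.1, uniformly in $|z|\le2$,*
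$$T(z)=\Psi(z)+\langle g_z(Z)\rangle+|z|^3o_P(s^{-1/2}).$$

*Proof.* Let $D(z)=\langle e^{zt}(e^{\sigma zZ-\sigma^2z^2/2}-1)\rangle$. With $\zeta=z/\sqrt V$,
$$1+T(z)=e^{-\zeta\bar Y-(V-\sigma^2)\zeta^2/2}\{\langle e^{\zeta t}\rangle+D(\zeta)\}. \tag{$*$}$$
Omitting $D(\zeta)$ from the right side gives $1+\tilde T(z)$.

The summands of $D$ are independent and centred, and $2|t||z|\le t^2/8+8|z|^2$. So (3) gives $E|D(z)|^2\le Ce^{9|z|^2}/s$. By Cauchy's formula, the supremum of an entire function on $|z|\le\rho$ is at most twice its mean modulus on $|z|=2\rho$. Hence
$$E\sup_{|z|\le\rho}|D(z)|\le Cs^{-1/2}e^{18\rho^2}.$$

(a) With probability tending to one, $1/2\le V\le2$ and $|\bar Y|\le1$. So the supremum of $|T-\tilde T|$ on $|z|=\sqrt{2k}$ is $O_P(e^{Ck}s^{-1/2})$. Apply Cauchy's estimate to the coefficients and use $j!\le(2k)^j$. On the spine, $\tilde T(z)=e^{-z\bar Y/\sqrt V-\tau z^2/2}-1$ with $\bar Y,\tau=O_P(s^{-1/2})$. So $\tilde T$ obeys the same bound.

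(b) The expansion of $V$ follows from (9), and $\bar Y=\langle Z\rangle+o_P(s^{-1/2})$. By (3), $m\to0$ and the Cauchy–Schwarz inequality, $\langle|e^{zt}-1|^2\rangle\to0$ locally uniformly in $z$. So $\Psi$ and $\Psi'$ tend to zero locally uniformly.

Let $D_0(z)=\langle e^{zZ-z^2/2}-1\rangle$. As $\sigma\to1$, we also have $sE|D(z)-D_0(z)|^2\to0$ locally uniformly. Cauchy's formula gives $D-D_0=o_P(s^{-1/2})$ and $D_0'=O_P(s^{-1/2})$, uniformly on compact sets. Substitute these, and $V-\sigma^2=m+\langle Z^2-1\rangle+o_P(s^{-1/2})$, into $(*)$. Uniformly on $|z|\le2$,
$$T(z)=\Psi(z)+D_0(z)-z\langle Z\rangle-\frac{z^2}2\langle Z^2-1\rangle+o_P(s^{-1/2}).$$
The three middle terms sum to $\langle g_z(Z)\rangle$. The remainder is entire and vanishes to third order at $0$, because $T$, $\Psi$ and $g_z$ do. Schwarz's lemma supplies the factor $|z|^3$. $\square$

The zeros $x_k$ enter through the following form of the classical extremal property of Gauss quadrature. The modified matrix in part (b) is Golub's device [4].

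**Lemma 3.** *Let $k\ge2$.*

*(a) Let $G$ be a finitely supported law on $[-y,\infty)$, and put $\rho=5^k\{\sum_{j=1}^{2k-1}(\int H_j\,dG)^2/j!\}^{1/2}$. If $\rho<1$, then $y\ge(1-2\rho)x_k$.*

*(b) For every $\eta>0$ there is a finitely supported law on $[-x_k-\eta,\infty)$ whose first $2k$ moments are those of $Z$. There is also such a law on $[-2\sqrt k,2\sqrt k]$.*

*Proof.* Let $J_k$ be the symmetric tridiagonal $k\times k$ matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. In the basis $H_j/\sqrt{j!}$ it represents the form $E\{Z\ell(Z)^2\}$ on polynomials $\ell$ of degree below $k$. Its characteristic polynomial is $H_k$.

(a) An eigenvector for $-x_k$ gives a polynomial $\ell$ with $E\ell(Z)^2=1$ and $E\{Z\ell(Z)^2\}=-x_k$. Gaussian hypercontractivity states that $\|f(Z)\|_6\le5^{j/2}\|f(Z)\|_2$ for polynomials $f$ of degree at most $j$ [5, Ch. 5]. By Hölder's inequality, both $\ell(Z)^2$ and $Z\ell(Z)^2$ therefore have $L^2$ norm at most $5^k$. Expanding them in Hermite polynomials and applying the Cauchy–Schwarz inequality gives
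$$\Big|\int\ell^2\,dG-1\Big|\le\rho,\qquad\Big|\int t\,\ell(t)^2\,dG+x_k\Big|\le\rho .$$
Since $\int(t+y)\ell(t)^2\,dG\ge0$ and $x_k\ge1$, we get $y\ge(x_k-\rho)/(1+\rho)\ge(1-2\rho)x_k$.

(b) Replace the last diagonal entry of $J_{k+1}$ by $\lambda\ge0$, and take the spectral measure at the first coordinate vector. Its moments are sums over closed paths from the first index. Paths of length at most $2k$ are unaffected by the truncation or by $\lambda$. So the first $2k$ moments are normal.

The characteristic polynomial is $H_{k+1}-\lambda H_k$ and the trace is $\lambda$. As $\lambda\to\infty$, $k$ eigenvalues tend to the zeros of $H_k$ and the remaining one tends to $+\infty$. This gives the first law. For $\lambda=0$ all row sums are at most $2\sqrt k$, which gives the second. $\square$

Our last lemma turns a mixing distribution into a bound on all honest limits. For an entire function $F(z)=\sum_jc_jz^j/j!$ write
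$$\|F\|^2=\sum_j\frac{|c_j|^2}{j!}=\frac1\pi\int_{\mathbb C}|F(z)|^2e^{-|z|^2}\,d^2z .$$

**Lemma 4.** *Let $0<\delta=\delta_s\to0$, and let $G=G_s$ be a finitely supported law on $[t_0,\infty)$, where $t_0$ may depend on $s$. Put*
$$F(z)=e^{-\delta z^2/2}\int e^{zt}\,dG(t)-1 .$$
*Suppose that $s\|F\|^2\to0$, or that $\sqrt s|F(z)|\le Ce^{|z|^2/4}$ on $\mathbb C$. Suppose also that, for some finite $\Delta\ge0$,*
$$\limsup\{s\|F\|^2+wt_0^2+\nu\delta^2/2\}\le\Delta^2 .$$
*Then every honest $L$ satisfies $\limsup P_{0,1}(L>1-\delta)\le\Phi(\Delta-z_\alpha)$.*

*Proof.* Let $Q$ be the law of the data when $\sigma^2=1-\delta$, $\sqrt n\mu_0=t_0$, and the other $\sqrt n\mu_i$ are independent draws from $G$. This is a mixture of laws satisfying the tree order, so $\limsup Q(L>1-\delta)\le\alpha$. Under both $P=P_{0,1}$ and $Q$, the variables $Y_0,\dots,Y_s$ and the $\nu$ orthonormal within-sample contrasts are independent.

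Let $f$ be the likelihood ratio of $Y_1$ under $Q$ against $P$. It is bounded, and $E\{f(Z)e^{zZ-z^2/2}\}=1+F(z)$. Thus $f-1$ corresponds to $F$ under the isometry $H_j\mapsto z^j$.

By hypothesis, or by Montel's theorem and dominated convergence, any subsequence has a further subsequence along which $\sqrt s(f-1)\to g$ in $L^2(N(0,1))$. We may assume that $wt_0^2$ and $\nu\delta^2$ converge as well. Then
$$\sqrt s(\sqrt f-1)=\frac{\sqrt s(f-1)}{1+\sqrt f}\to\frac g2\quad\text{in }L^2 .$$
By Le Cam's expansion [15, Lemma 3.10.11], this convergence implies that, under $P$,
$$\sum_{i=1}^s\log f(Y_i)=s^{-1/2}\sum_{i=1}^sg(Y_i)-\tfrac12Eg(Z)^2+o_P(1).$$

Direct expansion of the normal densities handles the other factors. The log likelihood ratio of $Y_0$ is asymptotically normal with variance $\lim wt_0^2$. That of the contrasts is asymptotically normal with variance $\lim\nu\delta^2/2$. In each case the mean is minus half the variance.

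Hence $\log(dQ/dP)\to N(-\Delta_0^2/2,\Delta_0^2)$ under $P$, for some $0\le\Delta_0\le\Delta$. By the Neyman–Pearson lemma and Le Cam's third lemma [6], events of asymptotic $Q$-probability at most $\alpha$ have asymptotic $P$-probability at most $\Phi(\Delta_0-z_\alpha)$. $\square$

Finally, suppose that $G$ is obtained by scaling a law $G_1$ from Lemma 3(b) by $\sqrt\delta$, and that $G_1$ is supported in $[-M,M]$. Then $c_j=\delta^{j/2}\int H_j\,dG_1$, which vanishes for $1\le j\le2k$. Cauchy's estimate for $e^{zx-z^2/2}$ on $|z|=\sqrt j$ gives $|H_j(x)|\le\sqrt{j!}\,e^{|x|\sqrt j+j/2}$. This yields the bound used in Sections 3.2 and 3.3:
$$\|F\|^2\le\sum_{j>2k}\delta^j\,e^{2M\sqrt j+j}. \tag{10}$$

## References

[1] A. Bandyopadhyay and S. Chaudhuri. Variance estimation for tree order restricted models. arXiv:1202.3570, 2012.

[2] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.* 49, 2021.

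[3] S. Chaudhuri and M. D. Perlman. Consistent estimation of the minimum normal mean under the tree-order restriction. *J. Statist. Plann. Inference* 137, 2007.

[4] G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Rev.* 15, 1973.

[5] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[6] L. Le Cam and G. L. Yang. *Asymptotics in Statistics*, 2nd ed. Springer, 2000.

[7] S. Kotekal. Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems* 37, 2024.

[8] C.-I. C. Lee. Quadratic loss of order restricted estimators for treatment means with a control. *Ann. Statist.* 16, 1988.

[9] E. L. Lehmann and C. Stein. Most powerful tests of composite hypotheses. I. Normal distributions. *Ann. Math. Statist.* 19, 1948.

[10] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

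[11] J. W. Pratt. Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 1961.

[12] M. J. Silvapulle and P. K. Sen. *Constrained Statistical Inference*. Wiley, 2005.

[13] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[14] M. R. Tripathy, S. Kumar and N. Pal. Estimating common standard deviation of two normal populations with ordered means. *Stat. Methods Appl.* 22, 2013.

[15] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] Q. Wang, S. Chai and C. Gao. Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992, 2026.

[17] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.
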